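# A Direct Derivation of GOE and GSE Statistics in Correlation Fronts of Free Fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujimoto and Sasamoto found that, for free fermions on a chain released from the alternating state, the long-time moments of a cumulative correlation operator at the front are given by soft-edge correlation functions of the Gaussian orthogonal and symplectic ensembles. We give a short proof of this result for all moments and for their generating functions. The only input from random matrix theory is the standard Pfaffian form of the correlation functions. Both sides reduce to the same contour integrals, because the Cauchy determinant is, up to a simple factor, the square of the Schur Pfaffian. The Fredholm determinant formulas on which the original argument relies follow as by-products.

---

***Introduction.***— After a quench, correlations in a lattice system spread inside a light cone [1], and the edge of the cone can carry random matrix statistics. For free fermions released from a domain wall, Eisler and Rácz related the density front to the Gaussian Unitary Ensemble (GUE) [2]. For the alternating initial state, Fujimoto and Sasamoto related the correlation front to the Gaussian Orthogonal and Symplectic Ensembles (GOE and GSE) [3].

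The argument of Ref. [3] writes a generating function as a Fredholm determinant and replaces its Bessel kernel by an Airy kernel. It then quotes formulas that express the GOE and GSE generating functions through the resulting determinant [4–7]. These formulas carry most of the difficulty. They were obtained by combining Painlevé II evaluations [8,9] with identities for Airy determinants [5,10]. Forrester's simplified derivation [6] uses superposition and decimation of ensembles, a rank-one perturbation of the GUE kernel, and differential equations for resolvents. Recent treatments of such Pfaffians for general Hankel kernels also work with operator determinants and resolvents [11,12].

In this Letter, we compare the moments with the correlation functions directly, one order at a time. The analysis reduces to dominated convergence with a Gaussian bound. The rest is algebra with functions of finitely many variables. Table I compares the two routes.

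| Step | Ref. [3] and the results it quotes | This work |
|---|---|---|
| Long-time limit | Pointwise asymptotics inside a Fredholm determinant | Dominated convergence in one contour integral |
| GSE | Airy determinant formula [6,7] | Integration of a product, Eq. (24) |
| GOE | Airy determinant formulas [4–7] | Differentiation of an exponential, Eq. (26) |

*Table I. The earlier route and the present one.*

The tools themselves are known. We begin with Wick's theorem, as in Ref. [3]. Double contour integrals for the GOE and GSE kernels appear in Ref. [13]. Schur's identity has been used to produce Pfaffian series for growth models [14–16]. In particular, Calabrese and Le Doussal identified the long-time limit of their series with the Airy determinant [14]. Our Eq. (26) is a variant of de Bruijn's integration formulas [17], which are treated with anticommuting variables in Ref. [18]. The simplification comes from the product formulas (20) and (21), which put both ensembles in the same form as the fermionic moments.

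***Setup.***— The Hamiltonian is $\hat H=-\sum_{m\in\mathbb Z}(\hat a^\dagger_{m+1}\hat a_m+\hat a^\dagger_m\hat a_{m+1})$. Initially the even sites are occupied and the odd sites are empty. We write $\langle\bullet\rangle_t$ for the expectation at time $t$ and, for an integer $l\ge1$, set

$$
\hat F_l:=\sum_{m\ge l}\hat a_m^\dagger\hat a_{-m},\qquad M_k(t,l):=\langle\hat F_l^{\,k}\rangle_t,\qquad Q(\lambda,t,l):=\langle e^{\lambda\hat F_l}\rangle_t. \tag{1}
$$

These expectations are defined by restricting the sum to $m\le L$ and letting $L\to\infty$. The limits exist, as shown in Sec. II of the Supplemental Material (SM). The front is probed at $l_{t,s}:=\lfloor 2t+s(2t)^{1/3}/2\rfloor$. The two generating functions of Ref. [3] are

$$
G_1(\lambda,t,l):=\big\langle\cosh(2\sqrt\lambda\,\hat F_l)\big\rangle_t=\sum_{q\ge0}(4\lambda)^q\frac{M_{2q}}{(2q)!}, \tag{2}
$$

$$
\begin{aligned}
G_2(\lambda,t,l)&:=\Big\langle\cosh\big(2\sqrt{\lambda(2-\lambda)}\,\hat F_l\big)-\sqrt{\tfrac{\lambda}{2-\lambda}}\,\sinh\big(2\sqrt{\lambda(2-\lambda)}\,\hat F_l\big)\Big\rangle_t\\
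&=\sum_{q\ge0}[4\lambda(2-\lambda)]^q\left[\frac{M_{2q}}{(2q)!}-\frac{2\lambda M_{2q+1}}{(2q+1)!}\right].
\end{aligned} \tag{3}
$$

For complex $\lambda$, the series serve as the definitions.

We next recall the soft-edge correlation functions. Let $K(x,y):=\int_0^\infty{\rm Ai}(x+\xi){\rm Ai}(y+\xi)\,d\xi$ and $B(x):=\int_x^\infty{\rm Ai}(\xi)\,d\xi$. Take $(\eta,c)=(1,\frac12)$ for $\alpha={\rm GOE}$ and $(\eta,c)=(0,\frac14)$ for $\alpha={\rm GSE}$, and put

$$
\begin{aligned}
D(x,y)&:={\rm Ai}(x){\rm Ai}(y)+2\partial_yK(x,y),\\
S(x,y)&:=2K(x,y)-{\rm Ai}(x)B(y)+\eta\,{\rm Ai}(x),\\
I(x,y)&:=B(x)B(y)-2\int_x^\infty K(\xi,y)\,d\xi+\eta\,[B(y)-B(x)-{\rm sgn}(x-y)].
\end{aligned} \tag{4}
$$

In the normalization of Refs. [3,7], the correlation functions are [19,20]

$$
R_n^\alpha(x_1,\dots,x_n)=c^n\,{\rm Pf}\begin{bmatrix}D(x_i,x_j)&S(x_i,x_j)\\-S(x_j,x_i)&I(x_i,x_j)\end{bmatrix}_{i,j=1}^n. \tag{5}
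$$

Here $c$ times the block is the matrix kernel of Ref. [20], multiplied on the right by $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. We define

$$
\mathcal R_n^\alpha(s):=\int_{(s,\infty)^n}R_n^\alpha\,d^nx,\qquad G_\alpha(\lambda,s):=1+\sum_{n\ge1}\frac{(-\lambda)^n}{n!}\mathcal R^\alpha_n(s). \tag{6}
$$

The gap probability $G_{\rm GOE}(1,s)$ is the GOE Tracy-Widom distribution. We shall prove the main result of Ref. [3] in the following form.

**Theorem.** *For the alternating initial state and any fixed $s\in\mathbb R$,*

$$
\lim_{t\to\infty}G_1(\lambda,t,l_{t,s})=G_{\rm GSE}(\lambda,s),\qquad\lim_{t\to\infty}G_2(\lambda,t,l_{t,s})=G_{\rm GOE}(\lambda,s), \tag{7}
$$

*locally uniformly in $\lambda\in\mathbb C$. In particular, $Q(-2,t,l_{t,s})=G_2(1,t,l_{t,s})$ tends to the GOE Tracy-Widom distribution. All the limits $\mu_k:=\lim_{t\to\infty}M_k(t,l_{t,s})$ exist, and for $n\ge1$,*

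$$
\mu_{2n}=\frac{(-1)^n(2n)!}{4^n\,n!}\,\mathcal R_n^{\rm GSE}(s), \tag{8}
$$

$$
\begin{aligned}
\frac{(-1)^n}{n!}\mathcal R_n^{\rm GOE}(s)={}&\sum_{j=0}^{\lfloor n/2\rfloor}(-1)^j2^{3n-4j}\binom{n-j}{j}\frac{\mu_{2n-2j}}{(2n-2j)!}\\
&-\sum_{j=0}^{\lfloor (n-1)/2\rfloor}(-1)^j2^{3n-4j-2}\binom{n-j-1}{j}\frac{\mu_{2n-2j-1}}{(2n-2j-1)!}.
\end{aligned} \tag{9}
$$

The coefficient of $\mu_{2n-1}$ in Eq. (9) is nonzero, so Eqs. (8) and (9) determine every moment.

The proof uses the classical identities of Cauchy and Schur [21]. With $p(z,w):=(z-w)/(z+w)$ and $P_k:=\prod_{1\le i<j\le k}p(z_i,z_j)$, they read

$$
\det\left[\frac1{z_i+z_j}\right]_{i,j=1}^k=\frac{P_k^2}{\prod_j2z_j},\qquad{\rm Pf}\,[p(z_i,z_j)]_{i,j=1}^{2q}=P_{2q}. \tag{10}
$$

***Contour integral for the moments.***— First, we compute the moments at finite time. The correlator $C_{m,n}(t):=\langle\hat a_m^\dagger\hat a_n\rangle_t$ satisfies

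$$
C_{m,-n}(t)=\tfrac12\,{\rm i}^{\,n-m}J_{m+n}(4t)\qquad(m,n\ge1), \tag{11}
$$

where $J_n$ is the Bessel function. This known formula [3,22] is derived in Sec. I of SM. The creation operators in $\hat F_l$ act on positive sites and the annihilation operators on negative sites, so all of them anticommute. Wick's theorem therefore gives

$$
M_k(t,l)=2^{-k}\sum_{m_1,\dots,m_k\ge l}\det\big[J_{m_i+m_j}(4t)\big]_{i,j=1}^k, \tag{12}
$$

the phases in Eq. (11) having cancelled between rows and columns.

Let $\varepsilon:=(2t)^{-1/3}$ and $\Gamma_\varepsilon:=\{1+{\rm i}\tau:|\tau|\le\pi/\varepsilon\}$, oriented upward. The generating function of the Bessel functions gives

$$
J_n(4t)=\varepsilon\int_{\Gamma_\varepsilon}e^{4t\sinh\varepsilon z-n\varepsilon z}\frac{dz}{2\pi{\rm i}}. \tag{13}
$$

In the term $\prod_iJ_{m_i+m_{\sigma(i)}}$ of the determinant, use the variable $z_i$ for the $i$-th factor. The sum over $m_i$ is then geometric, with ratio $e^{-\varepsilon(z_i+z_{\sigma^{-1}(i)})}$ of modulus $e^{-2\varepsilon}$. Hence

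$$
M_k(t,l)=2^{-k}\int_{\Gamma_\varepsilon^k}\det\left[\frac{\varepsilon}{1-e^{-\varepsilon(z_i+z_j)}}\right]\prod_{j=1}^ke^{4t\sinh\varepsilon z_j-2l\varepsilon z_j}\frac{dz_j}{2\pi{\rm i}}. \tag{14}
$$

Second, we put $l=l_{t,s}$ and let $t\to\infty$. The matrix entries tend to $1/(z_i+z_j)$, and the exponent tends to $z^3/3-sz$. For $\varepsilon\le1$, the entries have modulus at most $2$, and the real part of the exponent is at most $3-s-4\tau^2/\pi^2$ (Sec. II of SM). Thus dominated convergence applies. Hadamard's inequality also gives

$$
|M_k(t,l_{t,s})|\le A_s^k\,k^{k/2}, \tag{15}
$$

with $A_s$ independent of $k$ and $t$.

To write the limit, let $d\nu(z):=e^{z^3/3}\,dz/(2\pi{\rm i}z)$ on $\Gamma:=1+{\rm i}\mathbb R$. For a function $f$ of $k$ variables, define

$$
\mathcal L[f]:=\int_{\Gamma^k}P_k\,f\;d\nu(z_1)\cdots d\nu(z_k). \tag{16}
$$

For $k=0$ we set $\mathcal L[1]=1$, and we extend $\mathcal L$ linearly to sums of terms with different $k$. By Cauchy's identity,

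$$
4^k\mu_k=\mathcal L[W_k],\qquad W_k:=e^{-s(z_1+\dots+z_k)}P_k. \tag{17}
$$

Finally, we factorize $W_k$. For functions $f$ and $g$ of $j$ and $k$ variables, let $f\wedge g$ be the signed average of $f(z_1,\dots,z_j)\,g(z_{j+1},\dots,z_{j+k})$ over all $(j+k)!$ permutations of the variables. This is the usual exterior product. It is associative, functions of one variable anticommute, and functions of two variables commute with everything. Powers and exponentials of such functions refer to this product. Since $P_k$ is antisymmetric, taking the signed average does not change $\mathcal L$.

We need only three functions:

$$
u_x(z):=ze^{-xz},\qquad v_x(z):=e^{-xz},\qquad\omega_s:=\int_s^\infty u_x\wedge v_x\,dx=\tfrac12\,p(z_1,z_2)\,e^{-s(z_1+z_2)}. \tag{18}
$$

Schur's identity and the definition of the Pfaffian give $W_{2q}/(2q)!=\omega_s^q/q!$. Next, set $z_{2q+2}=0$ in Schur's identity of size $2q+2$ and expand along the last column. This gives $P_{2q+1}=\sum_j(-1)^{j-1}P_{2q}(z_j\text{ omitted})$, that is, $W_{2q+1}=(2q+1)\,v_s\wedge W_{2q}$. Therefore

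$$
\frac{4^{2q}\mu_{2q}}{(2q)!}=\frac{\mathcal L[\omega_s^q]}{q!},\qquad\frac{4^{2q+1}\mu_{2q+1}}{(2q+1)!}=\frac{\mathcal L[v_s\wedge\omega_s^q]}{q!}. \tag{19}
$$

***Product form of the correlation functions.***— The same functional produces both families of correlation functions. We claim that, for $x_1>\dots>x_n$,

$$
R_n^{\rm GSE}=(-\tfrac14)^n\,\mathcal L[(u_{x_1}\wedge v_{x_1})\wedge\dots\wedge(u_{x_n}\wedge v_{x_n})], \tag{20}
$$

$$
R_n^{\rm GOE}=\mathcal L[r_{x_1}\wedge\dots\wedge r_{x_n}],\qquad r_x:=\tfrac12(u_x-u_x\wedge v_x). \tag{21}
$$

On $\Gamma$ we have $|e^{z^3/3}|=e^{1/3-\tau^2}$, $|e^{-xz}|=e^{-x}$, and $|z_i+z_j|\ge2$. Hence all the integrals below converge absolutely and may be taken in any order.

The contour integral for the Airy function gives

$$
{\rm Ai}(x)=\int u_x\,d\nu,\qquad B(x)=\int v_x\,d\nu,\qquad K(x,y)=\iint\frac{u_x(z)u_y(w)}{z+w}\,d\nu(z)\,d\nu(w).
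$$

Writing $p(z,w)=1-2w/(z+w)$, we obtain

$$
\begin{aligned}
\iint p(z,w)\,u_x(z)u_y(w)\,d\nu\,d\nu&={\rm Ai}(x){\rm Ai}(y)+2\partial_yK(x,y),\\
-\iint p(z,w)\,u_x(z)v_y(w)\,d\nu\,d\nu&=2K(x,y)-{\rm Ai}(x)B(y),\\
\iint p(z,w)\,v_x(z)v_y(w)\,d\nu\,d\nu&=B(x)B(y)-2\int_x^\infty K(\xi,y)\,d\xi.
\end{aligned} \tag{22}
$$

These are $D$, $S$, and $I$ for $\eta=0$.

The extra GOE terms come from a unit point mass $\delta_0$ at the origin. Define $2n$ measures on $\Gamma\cup\{0\}$ by

$$
\nu_{2j-1}:=u_{x_j}\nu,\qquad\nu_{2j}:=\eta\,\delta_0-v_{x_j}\nu .
$$

For $z,w\in\Gamma$ we have $p(z,0)=1$ and $p(0,w)=-1$, and we set $p(0,0):=-1$. The point mass then adds $\eta\,{\rm Ai}(x)$ to the second line of Eq. (22) and $\eta\,[B(y)-B(x)-1]$ to the third. Since ${\rm sgn}(x_i-x_j)=1$ for $i<j$, the $(a,b)$ entry of the $2n\times2n$ matrix in Eq. (5) equals $\iint p(z,w)\,d\nu_a(z)\,d\nu_b(w)$ whenever $a<b$.

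A Pfaffian involves only the entries with $a<b$, and each of its terms contains every index exactly once. We may thus pull out the integrals and apply Schur's identity:

$$
R_n^\alpha=c^n\int\prod_{1\le a<b\le2n}p(z_a,z_b)\;d\nu_1(z_1)\cdots d\nu_{2n}(z_{2n}). \tag{23}
$$

Schur's identity remains valid with our convention for $p(0,0)$. To see this, replace each vanishing $z_a$ by $\zeta^{\,2n+1-a}$ and let $\zeta\downarrow0$.

Consider the factors $p(z_a,z_b)$ in Eq. (23) that contain a vanishing variable. Such a factor is $-1$ if $z_a=0$, and $+1$ otherwise. Their product is $\prod_{a:\,z_a=0}(-1)^{2n-a}=1$, because only variables with even index can vanish. Choosing the point mass in $\nu_{2j}$ therefore just deletes the variable $z_{2j}$. The point $x_j$ thus contributes $c\,(\eta\,u_{x_j}-u_{x_j}\wedge v_{x_j})$ inside $\mathcal L$, which proves Eqs. (20) and (21).

***Connection between the moments and random matrices.***— It remains to integrate over the positions. In Eqs. (24)–(27), $\lambda$ is at first a formal variable, and the coefficient of each power of $\lambda$ is a finite sum.

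For the GSE, the factors in Eq. (20) commute, so the formula holds for every ordering of the points. Integrating each $x_j$ over $(s,\infty)$ and using Eq. (19), we get

$$
\mathcal R_n^{\rm GSE}(s)=(-\tfrac14)^n\mathcal L[\omega_s^n],\qquad G_{\rm GSE}(\lambda,s)=\sum_{q\ge0}(4\lambda)^q\frac{\mu_{2q}}{(2q)!}. \tag{24}
$$

This proves Eq. (8).

For the GOE, the symmetry of $R_n^{\rm GOE}$ and Eq. (21) give $G_{\rm GOE}(\lambda,s)=\mathcal L[U(s)]$, where

$$
U(s):=1+\sum_{n\ge1}(-\lambda)^n\int_{x_1>\dots>x_n>s}r_{x_1}\wedge\dots\wedge r_{x_n}\,d^nx .
$$

This series satisfies

$$
\partial_sU=\lambda\,U\wedge r_s,\qquad U(+\infty)=1, \tag{25}
$$

and these conditions determine its coefficients one after another. The solution is

$$
U(s)=\Big(1-\frac\lambda2v_s\Big)\wedge e^{\kappa\omega_s},\qquad\kappa:=\frac{\lambda(2-\lambda)}4. \tag{26}
$$

Indeed, this expression tends to $1$ as $s\to+\infty$. Since $\partial_sv_s=-u_s$, $\partial_s\omega_s=-u_s\wedge v_s$, and $v_s\wedge u_s\wedge v_s=0$, its derivative is $(\frac\lambda2u_s-\kappa\,u_s\wedge v_s)\wedge e^{\kappa\omega_s}$. This agrees with the right-hand side of Eq. (25), because

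$$
\lambda\Big(1-\frac\lambda2v_s\Big)\wedge r_s=\frac\lambda2u_s-\Big(\frac\lambda2-\frac{\lambda^2}4\Big)u_s\wedge v_s .
$$

Applying $\mathcal L$ to Eq. (26) and using Eq. (19), we find

$$
G_{\rm GOE}(\lambda,s)=\sum_{q\ge0}[4\lambda(2-\lambda)]^q\left[\frac{\mu_{2q}}{(2q)!}-\frac{2\lambda\mu_{2q+1}}{(2q+1)!}\right]. \tag{27}
$$

Since $[4\lambda(2-\lambda)]^q=\sum_j(-1)^j2^{3q-j}\binom qj\lambda^{q+j}$, the coefficient of $\lambda^n$ in Eq. (27) is Eq. (9).

The series in Eqs. (24) and (27) are those in Eqs. (2) and (3), with $M_k$ replaced by $\mu_k$. By Eq. (15), all four converge uniformly for bounded $\lambda$ and large $t$. Hence Eqs. (24) and (27) are identities between entire functions, and the limit $t\to\infty$ may be taken term by term. This proves Eq. (7) and completes the proof of the Theorem. ∎

***Discussion.***— We comment on (i) the Fredholm determinant formulas and (ii) other initial states.

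(i) Insert $1/(z_i+z_j)=\int_0^\infty e^{-y(z_i+z_j)}dy$ into the limit of Eq. (14), and reverse the step that led from Eq. (12) to Eq. (14). The result is $\mu_k=2^{-k}\int_{(0,\infty)^k}\det[{\rm Ai}(s+y_i+y_j)]\,d^ky$. Summing over $k$ gives the Fredholm series

$$
\lim_{t\to\infty}Q(\lambda,t,l_{t,s})=\det\Big[1+\frac\lambda2{\rm Ai}(s+x+y)\Big]_{L^2(0,\infty)}. \tag{28}
$$

After a linear change of variables, this is the determinant of Ref. [3]. Equations (24) and (27) now become the formulas of Forrester and Bornemann [6,7]. At $\lambda=1$, Eq. (27) becomes the formula of Sasamoto and of Ferrari and Spohn [4,5]. The argument above therefore reproves the determinant formulas quoted in Ref. [3].

(ii) Reference [3] also considers periodic initial occupations $n_j\in\{0,1\}$. Take an even period $N$ and let $\rho:=N^{-1}\sum_{j=0}^{N-1}(-1)^jn_j$. In Sec. III of SM we show that

$$
\lim_{t\to\infty}M_k(t,l_{t,s})=(2\rho)^k\mu_k\qquad(k\ge1), \tag{29}
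$$

and that a bound of the form (15) still holds. If $\rho\ne0$, the Theorem thus applies to $\hat F_l/(2\rho)$. If $\rho=0$, all these moments tend to zero. This confirms the criterion given in Ref. [3].

***Conclusions and prospects.***— We have proved the GOE and GSE formulas for the correlation front of free fermions by writing the moments and the correlation functions through one functional $\mathcal L$. A GSE eigenvalue carries two contour variables, which is why the GSE sees only the even moments. A GOE eigenvalue carries one or two, and the combination $\lambda(2-\lambda)$ arises from a single anticommutation.

The algebraic part of the proof uses the weight $e^{z^3/3}$ only through its decay. It may therefore be useful for other dispersion relations, whose fronts involve higher-order Airy functions. Interacting chains would need a different starting point, since Eq. (12) rests on Wick's theorem.

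---

## Supplemental Material

Sections I and II supply two short computations used in the proof of the Theorem. Section III is needed only for Eq. (29).

### I. Derivation of Eq. (11)

We treat any initial occupation of even period $N$. Write $n_j=\sum_\theta\tilde n_\theta e^{{\rm i}\theta j}$, where $\theta$ runs over the multiples of $2\pi/N$ in $[0,2\pi)$. Note that $\tilde n_\pi=\rho$. The Heisenberg equation is solved by

$$
\hat a_n(t)=\sum_jg_{n-j}\,\hat a_j,\qquad g_n:=\int_{-\pi}^{\pi}\frac{dk}{2\pi}\,e^{2{\rm i}t\cos k+{\rm i}kn}.
$$

Thus $C_{m,n}(t)=\sum_jn_j\,\overline{g_{m-j}}\,g_{n-j}$. By Parseval's identity, the mode $\theta$ pairs the momenta $k-\theta/2$ and $k+\theta/2$. Since $\cos(k+\theta/2)-\cos(k-\theta/2)=-2\sin(\theta/2)\sin k$, we obtain

$$
\begin{aligned}
C_{m,n}(t)&=\sum_\theta\tilde n_\theta\,e^{{\rm i}\theta(m+n)/2}\int_{-\pi}^{\pi}\frac{dk}{2\pi}\,e^{-4{\rm i}t\sin(\theta/2)\sin k+{\rm i}k(n-m)}\\
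&=\sum_\theta\tilde n_\theta\,e^{{\rm i}\theta(m+n)/2}J_{n-m}\big(4t\sin\tfrac\theta2\big).
\end{aligned} \tag{S-1}
$$

For the alternating state, $N=2$ and $\tilde n_0=\tilde n_\pi=1/2$. The term $\theta=0$ is $\delta_{m,n}/2$, which does not contribute to $C_{m,-n}$ for $m,n\ge1$. The term $\theta=\pi$ gives Eq. (11), because $J_{-n}=(-1)^nJ_n$.

### II. Bounds on the integrand of Eq. (14)

Let $0<\varepsilon\le1$. On $\Gamma_\varepsilon$ we have $|1-e^{-\varepsilon(z_i+z_j)}|\ge1-e^{-2\varepsilon}\ge\varepsilon/2$. The matrix entries are therefore bounded by $2$, and Hadamard's inequality bounds the determinant by $2^kk^{k/2}$.

For $l=l_{t,s}$, we have $2l\varepsilon=4t\varepsilon+s_t$ with $s-2\varepsilon<s_t\le s$. Since $4t=2\varepsilon^{-3}$, the exponent equals $2\varepsilon^{-3}(\sinh\varepsilon z-\varepsilon z)-s_tz$, which tends to $z^3/3-sz$. At $z=1+{\rm i}\tau\in\Gamma_\varepsilon$, its real part is

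$$
\frac{2(\sinh\varepsilon-\varepsilon)}{\varepsilon^3}-\frac{2\sinh\varepsilon}{\varepsilon^3}(1-\cos\varepsilon\tau)-s_t\;\le\;1-\frac{4\tau^2}{\pi^2}+(2-s). \tag{S-2}
$$

Here we used $\varepsilon\le\sinh\varepsilon\le\varepsilon+\varepsilon^3/2$, and $1-\cos\phi\ge2\phi^2/\pi^2$ for $|\phi|\le\pi$. Integrating this Gaussian bound gives Eq. (15).

With the cutoff $m\le L$ in $\hat F_l$, the geometric sums are finite. Each matrix entry in Eq. (14) then acquires the factor $1-e^{-\varepsilon(L+1-l)(z_i+z_j)}$, which has modulus at most $2$ and tends to $1$ uniformly as $L\to\infty$. For fixed $t>0$ and $l\ge1$, the truncated moments therefore converge to Eq. (14). They also obey a bound of the form (15) uniformly in $L$. This justifies the definitions (1) and the expansions (2) and (3).

### III. Derivation of Eq. (29)

Let $l=l_{t,s}$, $\varepsilon\le1$, and $m,n\ge l$, and put $E_{m,n}:=\varepsilon\,e^{-\varepsilon(m+n-2l)}$. Equations (13) and (S-2) give $|J_{m+n}(4t)|\le A'_sE_{m,n}$ with a constant $A_s'$. For $0\le\gamma<1$, the same contour and Eq. (S-2) at $\tau=0$ give

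$$
|J_{m+n}(4t\gamma)|\le e^{4t\gamma\sinh\varepsilon-(m+n)\varepsilon}\le\varepsilon^{-1}e^{3-s-2(1-\gamma)/\varepsilon^2}E_{m,n}.
$$

In Eq. (S-1), each of the finitely many modes $\theta\ne\pi$ has $0\le\sin(\theta/2)<1$. Hence, as $t\to\infty$,

$$
{\rm i}^{\,m-n}C_{m,-n}(t)=\rho\,J_{m+n}(4t)+o(1)\,E_{m,n}, \tag{S-3}
$$

uniformly in $m,n\ge l$.

Wick's theorem gives $M_k=\sum_{m_1,\dots,m_k\ge l}\det[C_{m_i,-m_j}]$. By Eq. (S-3), for fixed $k$ each determinant differs from $\rho^k\det[J_{m_i+m_j}(4t)]$ by $o(1)\prod_iE_{m_i,m_i}$. Since $\sum_{m\ge l}E_{m,m}\le2$, comparison with Eq. (12) proves Eq. (29).

Equation (S-3) also gives $|C_{m,-n}|\le A''E_{m,n}$ for large $t$, with $A''$ depending only on $s$ and the initial pattern. Factoring the exponentials out of the rows and columns and applying Hadamard's inequality yields $|M_k|\le(2A'')^kk^{k/2}$, a bound of the form (15).
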